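# The number of sparse chain graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

We count Markov equivalence classes (models) of sparse chain graphs with $n$ labelled vertices and $m$ edges, up to a factor $e^{o(n)}$. If $n\ll m\ll n^2$, their number is $((4+o(1))m/n)^n$ times the number of undirected graphs with $m$ edges, and $(2+o(1))^n$ times the number of directed acyclic graph models. If $m/n$ tends to a positive constant, the count is governed by an explicit function with a phase transition. When every edge has weight $w$, with $1/n\ll w\ll1$, the mean size of a class is $\exp((\kappa+o(1))/w)$, where $\kappa\approx0.337$ for chain graphs and $\kappa\approx0.081$ for directed acyclic graphs. Finally, using the published counts for $n\le6$, we prove that the proportion of pure models among all chain graph models increases strictly for $n\ge3$, as Volf and Studený expected.

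*Keywords:* Chain graphs; Markov equivalence; The largest chain graph; Protected arrows; Asymptotic enumeration

## 1. Introduction

The chain graphs of Lauritzen and Wermuth [8] include both undirected graphs and directed acyclic graphs (DAGs). Frydenberg [4] described their Markov equivalence and proved that each class has a largest member. Volf and Studený [15] recognized this member by its *protected arrows* and counted the classes over at most six vertices by computer. They called a model *pure* if no undirected graph and no DAG represents it. They expected the proportion of pure models to grow with the number of vertices, and they saw in this growth a reason to use chain graphs.

Later counts include those of Gillispie and Perlman [5] and Steinsky [14], and the simulations of Peña [9]. Schmid and Sly [12] proved that the ratio of DAG models to DAGs has a positive limit. These results are dominated by dense graphs, whereas the graphs used in statistics are usually sparse. For sparse DAGs, precise counts of the graphs are known [3], and Jahn, Eberhardt and Schulman [6] gave lower bounds showing that their equivalence classes are large. Models on a fixed tree are studied in Ref. [10]. I know of no asymptotic count of sparse models, for either chain graphs or DAGs.

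This paper gives such counts, up to a factor $e^{o(n)}$, when $m/n$ tends to a positive constant and when $n\ll m\ll n^2$. In both ranges all but an exponentially small proportion of chain graph models are pure. In the second range, chain graphs gain asymptotically one bit per variable over DAGs. We also determine the asymptotics of the logarithm of the mean class size when edges carry a small weight. This measures how much a search space shrinks when graphs are replaced by unique representatives.

The proofs encode a chain graph by a walk, using Kahn's topological sorting [7]. Similar encodings are used for connected graphs by Spencer [13] and, layer by layer, for DAGs in Refs. [2,12]. Protected arrows then allow us to pass from graphs to models. The estimates for DAGs as graphs serve only for comparison; for linearly many edges, sharper ones are in Ref. [3].

Section 2 sets up the encoding and Section 3 contains the asymptotic results. Section 4 proves the expected monotonicity of the proportion of pure models for all $n\ge3$. Section 5 mentions what remains open.

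## 2. Basic concepts

### 2.1. Chain graphs and protected arrows

Graphs have the vertex set $V=\{1,\dots,n\}$, and their edges are *lines* $u-v$ or *arrows* $u\to v$. A route is *descending* if it follows lines and forward arrows. A vertex $u$ is an *ancestor* of $v$ if a descending route, possibly trivial, leads from $u$ to $v$. In a *chain graph* no closed descending route contains an arrow. Its *components* are the connected components formed by its lines. The *parents* of a component are the tails of the arrows entering it.

A *complex* is an induced subgraph $x\to y_1-\dots-y_k\leftarrow x'$, $k\ge1$. Its arrows are *complex arrows*. An arrow $u\to v$ is *protected* if there is a complex arrow $x\to y$ such that $u$ is an ancestor of $x$ and $y$ is an ancestor of $v$. We use the following known results.

**Theorem 2.1.**

(a) [4] *Chain graphs are Markov equivalent iff they share their underlying graph and their complexes. Each class has a unique largest member, in which every line of every member is a line.*

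(b) [15, Consequence 2.3] *Turning any set of non-complex arrows into lines preserves the set of complexes.*

(c) [15, Theorem 3.9] *Turning all non-protected arrows of a chain graph into lines yields the largest member of its class.*

A *model* is an equivalence class, and a *DAG model* is a class containing a DAG. We shall use the following observation repeatedly.

($*$) *If $x,x'$ are distinct non-adjacent parents of a component $C$, then a complex arrow leads from $x$ into $C$.*

Indeed, a shortest path in $C$ from a child of $x$ to a child of $x'$ forms a complex with $x$ and $x'$.

### 2.2. Blocks

We list the vertices of a chain graph as $v_1,\dots,v_n$ by writing down *blocks* $B_0,\dots,B_{n-1}$ in turn, each in increasing order of labels. The block $B_0$ is the union of the components without parents. For $t\ge1$, the block $B_t$ is the union of the components whose parents lie in $\{v_1,\dots,v_t\}$ and include $v_t$. Blocks may be empty. The process cannot stop early, because some unlisted component always has all its parents listed. Thus, with $j_t=|B_t|$, the *walk*
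$$S_t=j_0+\dots+j_{t-1}-t\quad\text{satisfies}\quad S_t\ge0\ \ (0\le t\le n),\qquad S_n=0.\tag{1}$$

Conversely, take an ordered partition of $V$ satisfying (1). It determines the list. Divide every block into connected undirected graphs, and give each of those in $B_t$, $t\ge1$, any arrows from $v_1,\dots,v_t$, at least one of them from $v_t$. Every chain graph is obtained exactly once in this way.

**Definition 2.1.** A component in $B_t$ is *sound* if $t=0$, or if it has a parent different from $v_t$ and not adjacent to $v_t$.

**Lemma 2.2.** *All arrows entering a sound component are protected. No arrow entering a component with exactly one parent is protected.*

**Proof.** Let $u\to v$ enter a sound component $C\subseteq B_t$. By ($*$), there is a complex arrow from $v_t$ into $C$. If $u$ equals $v_t$ or is adjacent to it, then $u$ is an ancestor of $v_t$, since arrows point forward in the list. Otherwise ($*$) gives a complex arrow from $u$ into $C$. In both cases $u\to v$ is protected.

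Now let $u$ be the only parent of $C$. Every arrow on a descending route from $u$ to $C$ leads from $u$ into $C$. It is not a complex arrow, since that would require a second parent. □

### 2.3. Four families

We write CG, CM, DG and DM for chain graphs, chain graph models, DAGs and DAG models. For each such family $X$, let $X(n,m)$ be the number of its members with $n$ vertices and $m$ edges, and put
$$X_n(w)=\sum_m X(n,m)w^m,\qquad q=1+w,\qquad N=\binom n2.$$
The *weight* of a graph or model with $m$ edges is $w^m$.

We assign types to components; a component may have several.

- Every component has type CG.
- It has type CM if its number of parents differs from one.
- It has type DG if it is a single vertex.
- It has type DM if it has type CM, is a tree, and all arrows entering it have the same head.

**Lemma 2.3.** *Let $(X,Y)$ be* (CM, CG) *or* (DM, DG)*, and let $1\le\ell\le n$.*

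(a) *Every model in $X$ has a member whose components have type $X$ in $B_0,\dots,B_{\ell-1}$ and type $Y$ in later blocks.*

(b) *Distinct chain graphs whose components are all sound and of type $X$ belong to distinct models in $X$.*

**Proof.** For CM, take the largest member in (a). Both claims follow from Lemma 2.2 and Theorem 2.1(c), as does the distinctness in (b) for DM.

In a DAG, the arrows whose heads have only one parent form disjoint rooted trees, and no root has exactly one parent. Turn the arrows of any selection of these trees into lines. The result is a chain graph: order its components by the positions of their first vertices in a topological order of the DAG. It is equivalent to the DAG by Theorem 2.1(b).

Converting all the trees gives components of type DM. Now convert only the trees lying in the first $\ell$ blocks of that graph. By induction these blocks stay the same, which proves (a). Conversely, a graph with all components of type DM arises by conversion from a DAG: direct each tree away from the head of its entering arrows, or from any vertex if there are none. □

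Let $c_k$ be the total weight of the connected undirected graphs on $k$ given vertices. Cayley's formula gives
$$k^{k-2}w^{k-1}\le c_k\le k^{k-2}w^{k-1}q^{\binom k2}.\tag{2}$$
Let $\omega_t(k)$ be the total weight of the components of type $X$ on $k$ given vertices of $B_t$, entering arrows included. Table 1 lists these weights and an associated series $F$. It uses the tree series
$$T(z)=\sum_{k\ge1}\frac{k^{k-1}}{k!}z^k,\qquad U(z)=\sum_{k\ge1}\frac{k^{k-2}}{k!}z^k.$$
For $0\le z<1/e$ they satisfy $z=Te^{-T}$, $U=T-T^2/2$ and $zT'=T/(1-T)$.

*Table 1. Weights of components*

| $X$ | $\omega_0(k)$ | $\omega_t(k)$, $t\ge1$ | $F(z,x)$ |
|---|---|---|---|
| CG | $c_k$ | $c_k(q^k-1)q^{k(t-1)}$ | $U(ze^x)$ |
| CM | $c_k$ | $c_k(q^k-1)(q^{k(t-1)}-1)$ | $U(ze^x)-xT(z)$ |
| DG ($k=1$ only) | $1$ | $wq^{t-1}$ | $ze^x$ |
| DM | $k^{k-2}w^{k-1}$ | $k^{k-1}w^k(q^{t-1}-1)$ | $U(z)+(e^x-1-x)T(z)$ |

Each $F$ has non-negative coefficients. Write $F_x$ for its derivative in $x$. For fixed $k$ and $w\to0$, uniformly for $t\ge1$ with $wt$ bounded,
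$$\frac{w\,\omega_0(k)}{k!\,w^k}=[z^k]F(z,0)+o(1),\qquad \frac{\omega_t(k)}{k!\,w^k}=[z^k]F_x(z,wt)+o(1).\tag{3}$$

Suppose a type is prescribed for each block. By Section 2.2 and the exponential formula, the total weight of the corresponding graphs is
$$n!\sum_{(j_t)}\ \prod_{t=0}^{n-1}\beta_t(j_t),\qquad \beta_t(j)=[z^j]\exp\sum_{k\ge1}\omega_t(k)\frac{z^k}{k!},\tag{4}$$
where the sum runs over the sequences satisfying (1).

## 3. Counting sparse models

### 3.1. Rate functions

Put $M=z\,\partial F/\partial z$. For $x>0$, the function $M_x(\cdot,x)$ increases from $0$ to $\infty$ on its positive interval of convergence. Hence $M_x(\xi,x)=1$ has a unique solution $\xi(x)$, which is analytic and strictly decreasing. The function $M(\xi(x),x)-x$ has derivative $M_z\xi'<0$, so it has at most one zero $x_0$. The zero exists in all four cases.

- **CG.** Here $\xi(x)=\frac12e^{-1/2-x}$ and $x_0=\frac12$.
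- **DG.** Here $\xi(x)=e^{-x}$ and $x_0=1$.
- **DM.** Here $T(\xi(x))=e^{-x}$, and $x_0=x_D\approx0.7968$ is the positive root of $x=1-e^{-2x}$.
- **CM.** Put $a=T(\xi e^x)$ and $b=T(\xi)$. The equation $a/(1-a)-b/(1-b)=1$ gives
$$a=\frac1{2-b},\qquad x=\log\frac ab-a+b.\tag{5}$$
The condition $M=x$ becomes $x=1-a$. It holds at the root $b_0\approx0.2854$ of $b(2-b)e^{1-b}=1$ in $(0,1)$. With $a_0=1/(2-b_0)$, we get $x_0=x_C=1-a_0\approx0.4168$.

For $0<\lambda\le x_0$, the equation $M(\eta,\lambda)=\lambda$ has a unique solution $\eta(\lambda)\le\xi(\lambda)$, with equality only at $x_0$.

**Definition 3.1.** The *rate function* $f=f_X$ is given by
$$f(\lambda)=\begin{cases}F(\eta(\lambda),\lambda)-\lambda\log\eta(\lambda),&\lambda\le x_0,\\[2pt] f(x_0)+\displaystyle\int_{x_0}^\lambda\big(F_x(\xi(x),x)-\log\xi(x)\big)\,dx,&\lambda\ge x_0.\end{cases}$$

**Lemma 3.1.** *Each $f_X$ is continuously differentiable, and it is analytic except at $x_0$, where it is not. As $\lambda\to\infty$, the differences $f_{DG}-f_{DM}$ and $f_{CG}-f_{CM}$ tend, respectively, to*
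$$\kappa_D=\tfrac12x_D(1-x_D)\approx0.081$$
*and, with $a=1/(2-b)$ under the integral,*
$$\kappa_C=\frac14+x_C\log(2eb_0)+\frac{x_C^2+a_0^2}2-a_0+\int_0^{b_0}\big(\log(2a)+1+b-2a\big)\Big(\frac1b-1-a+a^2\Big)db\approx0.337.$$

**Proof.** We have $f'(\lambda)=F_x(z,\lambda)-\log z$, where $z=\eta(\lambda)$ below $x_0$ and $z=\xi(\lambda)$ above it. As a function of $z$, this expression has its unique minimum at $\xi(\lambda)$. So the two formulas agree at $x_0$, while the first exceeds the analytic continuation of the second for $\lambda<x_0$.

For $\lambda\ge1$, substitution gives
$$f_{DG}=\tfrac12+\lambda+\tfrac12\lambda^2,\qquad f_{DM}=f_{DG}-\kappa_D,\qquad f_{CG}=\tfrac14+\lambda\log(2e)+\tfrac12\lambda^2.$$
For CM we have $f(x_C)=a_0-a_0^2/2-x_C\log b_0$, and $f'(x)=x+2a-b-\log a$ for $x>x_C$. Subtracting and changing the variable by (5) gives $\kappa_C$. □

Fix $L>0$. A *profile* is a continuous non-increasing function $\zeta:[0,\infty)\to(0,\infty)$. For CG and CM we also require $\sup_x\zeta(x)e^x<1/e$, and for DM we require $\zeta(0)<1/e$. Put
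$$I(\zeta)=F(\zeta(0),0)+\int_0^L\big(F_x(\zeta(x),x)-\log\zeta(x)\big)dx.$$

Let $x_1=\min(L,x_0)$. The *optimal profile* equals $\eta(x_1)$ on $[0,x_1]$ and $\xi(x)$ on $(x_1,L]$. Beyond $L$ it equals $\zeta(L)e^{L-x}$ for CG and CM, and it is constant for DG and DM. It satisfies $I(\zeta)=f(L)$. For this profile define
$$\sigma(x)=M(\zeta(0),0)+\int_0^xM_x(\zeta(y),y)\,dy-x.$$
Since $M_x\le1$ along the profile, $\sigma$ decreases to $0$ on $[0,x_1]$. It vanishes on $[x_1,L]$. As $\zeta$ is constant on $[0,x_1]$,
$$\sigma(0)\log\zeta(0)+\int_0^L(1+\sigma')\log\zeta\,dx=\int_0^L\log\zeta\,dx.\tag{6}$$

### 3.2. The early blocks

In this subsection $w\to0$ and $w\ell\to L\in(0,\infty)$. Let $H(s)$ be the sum of $\prod_{t<\ell}\beta_t(j_t)$, for type $X$, over the non-negative walks of length $\ell$ from $0$ to $s$.

**Lemma 3.2.** *Let $\zeta$ be a profile and $\theta_i=\zeta(i\log q)/w$. Then*
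$$\sum_{s\ge0}H(s)\,\theta_\ell\cdots\theta_{\ell+s-1}\le w^\ell\exp\big((I(\zeta)+o(1))/w\big).$$

**Proof.** Number the positions of the list from $0$. A component of size $k$ in $B_t$ occupies $k$ distinct positions, all at least $t$. The product of $\theta_i$ over them is therefore at most $\theta_t\cdots\theta_{t+k-1}$. Expand $\beta_t$ by component sizes, apply this bound, and drop the condition on the walk. This gives
$$\sum_sH(s)\,\theta_0\cdots\theta_{\ell+s-1}\le\exp\sum_{t<\ell}\sum_{k\ge1}\frac{\omega_t(k)}{k!}\,\theta_t\cdots\theta_{t+k-1}.$$
For CG and CM and $t\ge1$, (2) and $1-q^{-k}\le kw$ give
$$\omega_t(k)\le k^{k-1}\prod_{i=t}^{t+k-1}(wq^i).\tag{7}$$
For DM we have $\omega_t(k)\le q^\ell k^{k-1}w^k$, and for DG only $k=1$ occurs. So each summand with $t\ge1$ is $O(k^{k-1}R^k/k!)$ for a fixed $R<1/e$. The same holds for $w$ times the summand with $t=0$.

By (3) and dominated convergence, $w$ times the exponent tends to $F(\zeta(0),0)+\int_0^LF_x(\zeta(x),x)dx$. Finally, $w\sum_{i<\ell}\log(w\theta_i)\to\int_0^L\log\zeta\,dx$. □

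**Lemma 3.3.** *For every $\varepsilon>0$ there is $K$ such that, for small $w$, the chain graphs on $\ell$ vertices with the following properties have total weight at least $\ell!\,w^\ell\exp((f(L)-\varepsilon)/w)$:*

- *all components have type $X$;*
- *each vertex has at most $2K$ neighbours earlier in the list;*
- *if $X$ is* CM *or* DM*, all components are sound.*

**Proof.** Allow only trees of type $X$ with at most $K$ vertices as components. Give a component in $B_t$, $t\ge1$, exactly one arrow from $v_t$ and at most $K$ further arrows. For CM and DM require at least one further arrow. Take the tails of the further arrows among the first $\max(t-1-2K,0)$ predecessors of $v_t$ that are not adjacent to it. By induction these predecessors exist and the three properties hold.

These graphs are counted by (4) with modified weights $\tilde\omega_t$ and $\tilde\beta_t$. The modified weights satisfy (3) with $F$ truncated to degree $K$ in $z$ and degree $K+1$ in $x$.

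Let $\zeta$ be optimal. First choose $L'<L$ close to $L$. The function $x+\sigma(x)$ increases strictly to the value $L$ at $L$. We can therefore choose $z_0>\zeta(0)$, arbitrarily close to $\zeta(0)$, so that
$$\Delta=M(z_0,0)-M(\zeta(0),0)>0\quad\text{satisfies}\quad L'+\sigma(L')+2\Delta<L.$$
Then choose $K$ large. Put $\ell'=\lfloor L'/w\rfloor$ and $z_t=\zeta(wt)$ for $t\ge1$. Let $j_0,\dots,j_{\ell'-1}$ be independent, with
$$\Pr(j_t=j)=\tilde\beta_t(j)(z_t/w)^je^{-\Phi_t},\qquad \Phi_t=\sum_{k\le K}\tilde\omega_t(k)\frac{(z_t/w)^k}{k!}.$$

These are compound Poisson variables with total variance $O(1/w)$. For large $K$ and small $w$, (3) shows that $w\,\mathrm ES_t$ is within $\Delta/2$ of $\sigma(wt)+\Delta$ for $1\le t\le\ell'$. By Kolmogorov's inequality, with probability tending to one,
$$0\le wS_t\le\sigma(wt)+2\Delta\qquad(t\le\ell'),$$
and $w\sum j_t\log z_t$ is within $o(1)$ of its mean.

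Our choices make this mean as close as we wish to the left side of (6). They also make $w\sum\Phi_t$ as close as we wish to $F(\zeta(0),0)+\int_0^LF_x(\zeta(x),x)dx$. Summing over the sequences just described, we obtain
$$\sum\prod_{t<\ell'}\tilde\beta_t(j_t)w^{-j_t}\ge\exp\big((f(L)-\varepsilon/2)/w\big).$$

Each of these sequences has sum between $\ell'$ and $\ell$. Append ones until its sum is $\ell$, and then zeros until its length is $\ell$. The result satisfies (1) with $n=\ell$. We have $\tilde\beta_t(0)=1$, and for $t\ge\ell'$ the ratio $\tilde\beta_t(1)/w$ exceeds a positive constant depending only on $L$. So the appended terms cost a factor $\exp(-O(L-L')/w)$, which is acceptable for $L'$ close enough to $L$. □

### 3.3. The late blocks

Let $Y$ be CG or DG. Put $z_*=\frac12e^{-1/2}$ for CG and $z_*=1$ for DG, and let $\tau_i=z_*q^{-i}/w$. For type $Y$ and $t\ge1$ we have $\beta_t(j)=q^{j(t-1)}\beta_1(j)$. Hence $\pi(j)=\beta_t(j)\tau_t\cdots\tau_{t+j-1}$ does not depend on $t$, and
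$$\beta_t(j)\,\tau_{t+s}\cdots\tau_{t+s+j-1}=\pi(j)q^{-sj}.\tag{8}$$

As $w\to0$, the series $\sum\pi(j)y^j$ tends coefficientwise to $e^{T(z_*y)}$ for CG and to $e^y$ for DG. By (7) and the monotonicity of $\tau_i$, its coefficients are at most those of the limit. So it converges to the limit in a neighbourhood of $y=1$.

In particular, $\Lambda=\sum\pi(j)$ tends to $e^{1/2}$ for CG and to $e$ for DG. The law $p=\pi/\Lambda$ tends to a law with mean $1$, exponential tails and no zero probabilities.

Let $r_k(s)$ be the sum of $\prod_t p(j_t)q^{-S_tj_t}$ over the non-negative walks from $s$ to $0$ with $k$ steps $S_{t+1}-S_t=j_t-1$. Clearly $r_k(s)\le1$.

**Lemma 3.4.**

(a) *For every $\delta>0$ there is $K$ such that, for small $w$ and all $k$, the walks not exceeding $K$ contribute at least $e^{-\delta k-K}$ to $r_k(0)$.*

(b) *As $w\to0$, we have $r_k(s)\le e^{o(1/w)}r_k(0)$, uniformly in $s\ge0$ and $k\ge1/w$.*

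(c) *Let $4/w\le\ell\le n$, and index the walks of $r_{n-\ell}(0)$ by $t=\ell,\dots,n$. For small $w$, those with $S_t\le t/4$ for all $t$ contribute at least half of the sum.*

**Proof.** (a) Under the limit law, $k$ steps sum to zero with probability of order $k^{-1/2}$, by the local limit theorem. Every such sequence has a cyclic shift with non-negative partial sums. So there is $k_0$ with $r_{k_0}(0)>e^{-\delta k_0}$ for all small $w$. Only finitely many walks are involved, and none exceeds $k_0$. Concatenate such walks and finish with fewer than $k_0$ steps having $j_t=1$.

(b) Fix $\varepsilon\in(0,1)$ and put $h=\lfloor\varepsilon/w\rfloor$. The steps from a level above $h$ have total weight at most $1-p(1)(1-q^{-h})$. For small $w$ this is at most $e^{-2\delta}$, for some $\delta\in(0,1)$ depending only on $\varepsilon$.

Cut each walk at the first time $u\ge h$ at which its level $s'$ is at most $h$. The initial parts with a given $u$ have total weight at most $e^{-2\delta(u-h)}$. On the other hand, a walk from $0$ can be at $0$ at time $u-s'$ and then climb to $s'$ by steps with $j_t=2$. By (a),
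$$r_k(0)\ge e^{-\delta u-K}c^h\,r_{k-u}(s')$$
for an absolute constant $c\in(0,1)$. Therefore
$$\frac{r_k(s)}{r_k(0)}\le e^Kc^{-h}\sum_{u\ge h}e^{\delta u-2\delta(u-h)}=O_\varepsilon\big((e/c)^{\varepsilon/w}\big).$$
Since $\varepsilon$ is arbitrary, (b) follows.

(c) If $n-t<1/w$, then $S_t\le n-t\le t/4$ automatically. For other $t$, Chernoff's inequality bounds the contribution of the walks with $S_t>t/4$ by $e^{-\gamma t}\max_sr_{n-t}(s)$, where $\gamma>0$ is absolute. Use (b), then $r_{n-\ell}(0)\ge r_{t-\ell}(0)r_{n-t}(0)$, and then (a) with $\delta=\gamma/3$. The contribution is $O(e^{-\gamma t/3})\,r_{n-\ell}(0)$. Now sum over $t\ge\ell$. □

### 3.4. Main results

**Theorem 3.5.** *Let $n\to\infty$ and $wn\to\lambda\in(0,\infty)$. For each of the four families,*
$$\frac1n\log X_n(w)\to\varphi_X(\lambda):=\log\lambda-1+\frac{f_X(\lambda)}\lambda.$$

**Proof.** Apply Lemmas 2.3, 3.2 and 3.3 with $\ell=n$ and the optimal profile. They give $X_n(w)=n!\,w^n\exp((f_X(\lambda)+o(1))/w)$. Stirling's formula completes the proof. □

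**Theorem 3.6.** *Let $w\to0$ and $wn\to\infty$. Then*
$$w\log\frac{CG_n(w)}{CM_n(w)}\to\kappa_C,\qquad w\log\frac{DG_n(w)}{DM_n(w)}\to\kappa_D.$$
*Moreover, $X_n(w)=(\nu wn)^nq^Ne^{o(n)}$, where $\nu=2$ for* CG *and* CM*, and $\nu=1$ for* DG *and* DM.

**Proof.** Let $Y$ be CG or DG, and let $X$ be $Y$ or its family of models. Fix $L\ge4$, put $\ell=\lceil L/\log q\rceil$, and define
$$W=\frac{n!\,w^\ell\Lambda^{n-\ell}r_{n-\ell}(0)}{\tau_\ell\cdots\tau_{n-1}}.$$
This number is the same for both choices of $X$. We show that, with an absolute implied constant,
$$X_n(w)=W\exp\big((f_X(L)+O(e^{-L/6})+o(1))/w\big).\tag{9}$$

*Upper bound.* By Lemma 2.3(a), (4) and (8),
$$X_n(w)\le Ww^{-\ell}\sum_sH(s)\,\tau_\ell\cdots\tau_{\ell+s-1}\frac{r_{n-\ell}(s)}{r_{n-\ell}(0)}.$$
Let $\theta_i$ come from the optimal profile. For CG, CM and DG we have $\xi(L)\ge z_*e^{-L}$, so $\tau_i\le\theta_i$ for $i\ge\ell$. For DM we have $\tau_i/\theta_i\le\exp(e^{-L}-(i-\ell)\log q)$, so any product of these ratios is at most $\exp(1+e^{-2L}/\log q)$. Lemmas 3.2 and 3.4(b) now give the upper bound.

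*Lower bound.* Take the first $\ell$ blocks as in Lemma 3.3, and continue with type $Y$ along the walks of Lemma 3.4(c). These graphs have total weight at least $\frac12W\exp((f_X(L)-\varepsilon)/w)$. This settles the case $X=Y$.

For models, draw one of these graphs with probability proportional to its weight. Condition on the graph on the first $\ell$ vertices, on all blocks and on all lines. For $t\ge\ell$, the possible arrows from $v_1,\dots,v_{t-1}$ into $B_t$ are then present independently, each with probability $w/q$.

Reveal the arrows one component at a time. Say that a component in $B_t$ *succeeds* if it is sound and each of its vertices has at most $t/4$ parents. Suppose all components revealed earlier succeeded. Then $v_t$ has at most $t/2$ earlier neighbours. For $t=\ell$ this follows from Lemma 3.3. For $t>\ell$, the vertex has at most $t/4$ parents, and its block has at most $t/4+1$ vertices.

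So, for small $w$, the next component fails with probability at most
$$q^{-(t/2-1)}+t\,2^tw^{t/4-1}\le e^{-wt/4}\le1/e.$$
If this component contains $v_i$, then $i\le t+1+S_{t+1}\le3t/2$. Hence the bounds on the failure probabilities have sum at most $\sum_{i>\ell}e^{-wi/6}\le6e^{-L/6}/w$. All components therefore succeed with probability at least $\exp(-12e^{-L/6}/w)$. A sound component of type $Y$ has type $X$, so Lemma 2.3(b) completes the proof of (9).

Divide the two instances of (9), let $L\to\infty$, and use Lemma 3.1. This proves the first assertion. For the second, note that $\ell=o(n)$, that $r_{n-\ell}(0)=e^{o(n)}$ by Lemma 3.4(a), and that $\Lambda/z_*\to\nu e$. □

The ratios in Theorem 3.6 are the mean numbers of chain graphs in a model and of DAGs in a DAG model, when models are drawn according to their weights.

**Consequence 3.7.** *Let $w\to0$, $wn\to\infty$ and $\varepsilon>0$. With probability tending to one, a chain graph drawn according to its weight is equivalent to at least $\exp((\kappa_C-\varepsilon)/w)$ chain graphs. The same holds for DAGs with $\kappa_D$.*

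**Proof.** The classes with at most $s$ members have total probability at most $s\,CM_n(w)/CG_n(w)$. The argument for DAGs is the same. □

**Theorem 3.8.** *Let $X$ be any of the four families, and let $n\to\infty$.*

(a) *If $m/n\to c\in(0,\infty)$, then*
$$X(n,m)=n^me^{n\psi_X(c)+o(n)},\qquad\psi_X(c)=\min_{\lambda>0}\big(\varphi_X(\lambda)-c\log\lambda\big).$$

(b) *If $m/n\to\infty$ and $m/n^2\to0$, then, with $\nu$ as in Theorem 3.6,*
$$X(n,m)=\binom Nm\Big(\frac{2\nu m}n\Big)^ne^{o(n)}.$$

**Proof.** (a) Since $q^N\le X_n(w)\le(1+3w)^N$, we have $\lambda/2\le\varphi_X(\lambda)\le3\lambda/2$. So the minimum is attained at some $\lambda$, and there $\lambda\varphi_X'(\lambda)=c$. The inequality $X(n,m)\le w^{-m}X_n(w)$ with $w=\lambda/n$ gives the upper bound.

Let $n'=n-\lceil\varepsilon n\rceil$. Apply Chernoff's inequality, using Theorem 3.5 at parameters close to $\lambda$. It shows that almost all of $X_{n'}(\lambda/n')$ comes from edge numbers $cn'+o(n)$. Hence, for some $m'=cn'+o(n)$,
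$$X(n',m')=(n')^{m'}e^{n'\psi_X(c)+o(n)}.$$
Add $n-n'$ vertices and $m-m'$ arrows from old vertices to new ones. Different choices give different members of $X$. The number of ways to add the arrows is $\binom{n'(n-n')}{m-m'}\ge n^{m-m'}e^{-O(\varepsilon n)}$. Letting $\varepsilon\to0$ gives the lower bound.

(b) Put $\rho=m/N$ and $w=\rho/(1-\rho)$. Then $w^{-m}q^N=\binom Nme^{O(\log n)}$ and $wn\sim2m/n$, so Theorem 3.6 gives the upper bound.

For the lower bound, fix $\delta>0$ and take $K$ from Lemma 3.4(a). Let $\mathcal G$ consist of the graphs in the corresponding family $Y$ with $j_0=1$ and $S_t\le K$ for all $t$. By (4) and (8), its weight is at least $(\nu wn)^nq^Ne^{-\delta n-o(n)}$.

Call the possible arrows from $v_1,\dots,v_{t-1}$ into $B_t$ *optional*. The blocks and the remaining edges form the *frame*. A frame has $m_0=O(n)$ edges and admits $Q=N-O(n)$ optional arrows. The share of its weight carried by graphs with $m$ edges is
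$$\Pr\big(\mathrm{Bin}(Q,\rho)=m-m_0\big)=\exp\big(-O(n^2/m+\log n)\big)=e^{-o(n)}.$$
As $\delta$ is arbitrary, this proves the lower bound for graphs.

For models, fix a frame and choose $m-m_0$ optional arrows uniformly. The vertex $v_t$ has more than $t/2$ earlier neighbours with probability at most $\min\{1,2^t(2\rho)^{t/2-K-1}\}$. Only $O(t)$ arrows enter $B_t$. So the expected total number of arrows entering the blocks for which this happens is $O(1)$.

Otherwise, condition on the arrows entering $v_t$. A component in $B_t$ is then unsound with probability at most $(1-\rho/2)^{t/2-2}$, even given the presence of one specified optional arrow entering it. The expected number of arrows entering unsound components is therefore
$$O(1)+\sum_tO(1+\rho t)\,e^{-\rho t/4}=O(1/\rho)=o(n).$$

By Lemma 2.2 and Markov's inequality, at least half of the graphs in $\mathcal G$ with $m$ edges have $O(1/\rho)$ non-protected arrows. The largest chain graph of each of them has $O(n)$ lines, and the graph is recovered by directing $O(1/\rho)$ of those lines. So a model contains at most $e^{o(n)}$ of these graphs. □

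**Consequence 3.9.** *In case* (a) *of Theorem 3.8, the proportion of non-pure models among those with $m$ edges is exponentially small in $n$. In case* (b) *it is $(2+o(1))^{-n}$.*

**Proof.** The number of undirected models is $\binom Nm\le DM(n,m)$. So the proportion is within a factor two of $DM(n,m)/CM(n,m)$, which settles (b).

For (a), apply Lemma 3.2 to DM with the optimal profile of CM. The two series $F$ agree at $x=0$, and $F_x$ is strictly smaller for DM when $x,z>0$. Hence $\varphi_{DM}<\varphi_{CM}$ everywhere. Evaluation at a minimizing $\lambda$ for CM gives $\psi_{DM}(c)<\psi_{CM}(c)$. □

## 4. The proportion of pure models

We now count models with any number of edges. We apply inclusion–exclusion to terminal sets, in the manner of Robinson's count of DAGs [11].

### 4.1. Preliminaries

A set $B\subseteq V$ is *terminal* in a chain graph if the edges inside $B$ are lines and all other edges meeting $B$ are arrows into $B$. It is terminal in a model if it is terminal in some member. A *link* is a terminal pair of adjacent vertices whose neighbourhoods outside the pair are incomparable under inclusion. Since complexes are induced subgraphs, a model has a well-defined restriction to every set of vertices.

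**Lemma 4.1.** *A model is determined by its underlying graph and its restriction to the complement of any union of terminal sets. Conversely, any model over $V\setminus B$ and any choice of adjacencies meeting $B$ come from a model in which $B$ is terminal.*

**Proof.** If $B$ is terminal, every complex meeting $B$ has all its inner vertices in $B$. Such complexes are thus determined by the underlying graph. If $B'$ is also terminal in the model, then $B'\setminus B$ is terminal in the restriction to $V\setminus B$, so induction applies. For the converse, attach $B$ to any member by lines inside $B$ and arrows into $B$. □

**Lemma 4.2.** *The following hold in every model.*

(a) *Adjacent terminal vertices have the same other neighbours.*

(b) *A terminal vertex neither lies in a link nor is adjacent to one.*

(c) *If $\{u,v\}$ and $\{v,y\}$ are distinct links, then $u$ and $y$ are not adjacent. The neighbourhood of any other vertex within $\{u,v,y\}$ is $\emptyset$, $\{u,y\}$ or $\{u,v,y\}$.*

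(d) *If two disjoint links are joined by an edge, any other vertex adjacent to one of them is adjacent to both.*

**Proof.** Let $B$ and $B'$ be connected terminal sets, and let $x\in B'\setminus B$ be adjacent to $B$. No complex arrow leaves $x$, because $B'$ is terminal. By ($*$), $x$ is adjacent to every other vertex outside $B$ that has a neighbour in $B$.

Applying this in both directions gives (a), (d) and the list of neighbourhoods in (c). If $u$ and $y$ were adjacent in (c), every outside neighbour of $v$ would be a neighbour of $u$, contrary to the definition of a link.

For (b), let $x$ be terminal and let $\{u,v\}$ be a link. By symmetry we may suppose that $x$ is adjacent to $u$, where possibly $x=v$. Then $u$ is adjacent to all other neighbours of $x$. If $x\ne v$, then $x$ is in turn adjacent to all other outside neighbours of the link. In both cases every outside neighbour of $v$ is a neighbour of $u$, a contradiction. □

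### 4.2. Monotonicity

Put $a_n=CM_n(1)$ and $d_n=DM_n(1)$. Table 2 gives published values [5,15]. An undirected graph is equivalent to a DAG iff it is chordal [1]. So there are $d_n+u_n$ non-pure models, where $u_n$ counts the non-chordal graphs. By Ref. [15], $u_3=0$, $u_4=3$ and $u_5=202$.

*Table 2. Numbers of models*

| $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $a_n$ | 11 | 200 | 11519 | 1853976 |
| $d_n$ | 11 | 185 | 8782 | 1067825 |

**Theorem 4.3.** *The proportion of pure models among the chain graph models over $n$ vertices is strictly increasing for $n\ge3$, and it tends to one exponentially fast.*

**Proof.** The non-pure proportions for $n=3,4,5$ are $1$, $0.94$ and about $0.78$. For $n=6$ the proportion is below $0.6$, since $u_6\le2^{15}$. It therefore suffices to prove, for $n\ge7$, that
$$d_n+u_n\le\frac{n2^{n-1}}{1.37}\,(d_{n-1}+u_{n-1}),\qquad a_n\ge\frac34\,n2^{n-1}a_{n-1}.\tag{10}$$
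We normalize counts over $n$ vertices by dividing by $n!\,2^{\binom n2}$. Let $\alpha_n$ and $\delta_n$ be the normalized $a_n$ and $d_n$.

*Undirected models.* The proportion of non-chordal graphs does not decrease with $n$, because chordality passes to induced subgraphs. Hence $n2^{n-1}u_{n-1}/u_n\ge7\cdot202/1024>1.37$.

*DAG models.* Let $s_k$ be the normalized number of DAG models with $k$ marked terminal vertices. Restrictions of DAG models are DAG models, and adding sinks to a DAG gives a DAG. Lemmas 4.1 and 4.2(a) thus give
$$s_1=\delta_{n-1},\qquad \frac{\delta_{n-2}}4\le s_2\le(1+2^{2-n})\frac{\delta_{n-2}}4,\qquad s_3\le(1+3\cdot2^{3-n}+4^{3-n})\frac{\delta_{n-3}}{48}.$$
Every DAG model has a terminal vertex. The Cauchy–Schwarz and Bonferroni inequalities give
$$\frac{s_1^2}{s_1+2s_2}\le\delta_n\le s_1-s_2+s_3.$$
For $y_n=\delta_{n-1}/\delta_n$ and $n\ge7$, it follows that
$$y_n\le1+\frac{33}{64}\,y_{n-1},\qquad \frac1{y_n}\le1-y_{n-1}\Big(\frac14-\frac{1.192}{48}\,y_{n-2}\Big).$$
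Table 2 gives $y_5\approx1.685$ and $y_6\approx1.579$. By induction $1.37\le y_n\le2.1$ for all $n\ge5$. This proves the first inequality in (10).

*All models.* Call terminal vertices and links *pieces*. Now let $s_k$ be the normalized number of models with $k$ marked pieces, so that $\alpha_n\ge s_1-s_2$. Two independent uniformly random subsets of a $k$-set are incomparable with probability $g_k=1-2(3/4)^k+2^{-k}$. By Lemma 4.1,
$$s_1=\alpha_{n-1}+\tfrac14g_{n-2}\,\alpha_{n-2}.$$
By Lemmas 4.1 and 4.2,
$$s_2\le\frac{1+2^{2-n}}4\,\alpha_{n-2}+\frac{g_{n-3}}{16}\,\alpha_{n-3}+\frac{(3/8)^{n-3}}{16}\,\alpha_{n-3}+\frac{1+15(5/8)^{n-4}}{512}\,\alpha_{n-4}.$$
The four terms count two vertices, a vertex and a link, two overlapping links, and two disjoint links. In the last case there are 15 ways to join the links, and each leaves at most 10 of the 16 possible neighbourhoods to every other vertex.

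Suppose that $\alpha_{n-2}$, $\alpha_{n-3}$ and $\alpha_{n-4}$ are at most $1.4$, $1.96$ and $3$ times $\alpha_{n-1}$, respectively. Then, for $n\ge7$,
$$\frac{\alpha_n}{\alpha_{n-1}}\ge1-0.28\Big(\frac34\Big)^{n-3}-0.1225\Big(1+2^{3-n}+\Big(\frac38\Big)^{n-3}\Big)-\frac3{512}\Big(1+15\Big(\frac58\Big)^{n-4}\Big)>\frac34.$$
Indeed, the middle expression increases with $n$ and exceeds $0.751$ at $n=7$.

Table 2 gives $\alpha_3/\alpha_4=1.76$, $\alpha_4/\alpha_5<1.39$ and $\alpha_5/\alpha_6<1.2$. So the supposition holds for $n=7$, and the inequality just proved carries it to every larger $n$. This proves the second inequality in (10). □

## 5. Conclusions

Protected arrows reduce the counting of sparse models to the counting of walks, and the reduction works for chain graphs and DAGs alike. The exponential advantage of chain graphs is already present at every fixed positive average degree. The classes are also large: for $1/n\ll w\ll1$, passing from chain graphs to their largest representatives reduces the total weight by a factor $\exp((\kappa_C+o(1))/w)$.

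The estimates of Section 3 are logarithmic. They determine the counts up to a factor $e^{o(n)}$ and the mean class sizes up to a factor $e^{o(1/w)}$. It remains open to find estimates with relative error $o(1)$, in particular near the transition point $\lambda=x_C$, and to give an upper bound on the typical class size to accompany Consequence 3.7.
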